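# A Two-Sided Unified Analysis of Compressed Gradient Methods for Nonconvex Federated Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Richtárik derived nonconvex convergence bounds for many stochastic gradient methods from one second-moment assumption. Such an analysis does not say when a bound is the true rate of the method. We determine the true rate, up to absolute constants, for an infinite-dimensional class: all stable, linear, time-invariant schemes that send one compressed message per worker and round and reduce to gradient descent without compression. The class contains direct compression, DIANA, DASHA and error-compensated quantization.

Exactly three orders occur: $\epsilon^{-2}$, $\epsilon^{-3}$ and $\epsilon^{-4}$. In the first case, the dependence on the scheme is given by a linear program over spectral measures, which we solve up to constants for every unbiased scheme. The lower bounds hold for every constant stepsize, for the best iterate, and with probability one. For unbiased variance-reduced schemes we also prove a converse to the unified analysis. If a stepsize has any worst-case guarantee, then the inequality behind that analysis holds after dividing the stepsize by an absolute constant.

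## 1 Introduction

We study the federated problem

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1m\sum_{i=1}^m f_i(x)\Big\},\tag{1.1}$$

where worker $i$ holds a smooth, possibly nonconvex loss $f_i$. The methods have the form

$$x^{k+1}=x^k-\eta g^k .\tag{1.2}$$

Let $L$ be the smoothness constant and let $f(x^0)-f^*\le\Delta$. Gradient descent finds a point with gradient norm at most $\epsilon$ in $O(T)$ steps, where

$$T:=L\Delta/\epsilon^2 .$$

We ask by what factor a given estimator $g^k$ multiplies this number.

### 1.1 Upper bounds and their accuracy

Building on [2, 3], Li and Richtárik [1] bound this factor for every unbiased estimator that satisfies two second-moment recursions. Their theory covers SGD, L-SVRG, SAGA, direct compression (DC) and DIANA [4, 5]. They judge its accuracy by comparison with earlier upper bounds. The biased estimators PAGE [6], MARINA [7] and DASHA [8] later obtained better guarantees through separate arguments.

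Existing tightness results answer other questions. Minimax lower bounds [10, 11] concern the best possible algorithm. Tight analyses of individual methods exist for SGD [12], and for error feedback on strongly convex problems [15]. For convex objectives, semidefinite programs give the exact worst case of a stochastic method at a fixed horizon [13, 14]. We know of no result that reads the order of the nonconvex complexity off the description of a general compression scheme.

### 1.2 Our contributions

We model an estimator by two linear filters. The filter $H$ describes how changes in the local gradients create noise. The filter $N$ describes how long this noise stays in the estimator. Here $(Fu)^k=\sum_{j\ge0}F_ju^{k-j}$.

**Assumption 1 (Gradient estimator).** There are filters $H$ and $N$ with $N_0=1$, constants $A,B,C\ge0$, an $L$-Lipschitz map $Y$ from $\mathbb R^d$ to a Euclidean space, and square-integrable martingale differences $w^k$ with the following property. Put $\dot y^0=0$ and $\dot y^k=Y(x^k)-Y(x^{k-1})$. Then, for all $k$ and $K$,

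$$g^k=\nabla f(x^k)+(Nw)^k,\tag{1.3}$$

$$\sum_{k<K}\mathbb E\|w^k\|^2\le\sum_{k<K}\mathbb E\Big[\|(H\dot y)^k\|^2+2A\big(f(x^k)-f^*\big)+B\|\nabla f(x^k)\|^2+C\Big].\tag{1.4}$$

In applications, $Y$ lists the gradients of all components.

**One upper bound.** From $H$ and $N$ we define a critical normalized stepsize $a_*$. Theorem 1 gives the complexity $O(T/a_*)$ when $A=B=C=0$, and also handles general $A,B,C$. It recovers the orders in the main theorem of [1] and those of PAGE and MARINA. It also improves the compression term in the DIANA bounds of [1].

**A matching lower bound for every scheme.** For every stable linear compression scheme with variance reduction, $T/a_*$ is the true complexity (Theorem 2). For unbiased schemes it has the closed form

$$\Theta\Big(\big(1+\|H\|_\infty^{2/3}+\|H^*\|_2\big)\frac{L\Delta}{\epsilon^2}\Big),$$

where $H^*$ is the least nonincreasing majorant of the frequency response $|H|$. Every other stable scheme has an explicit complexity of order $\epsilon^{-3}$ or $\epsilon^{-4}$ (Theorem 3).

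**A converse to the unified analysis.** For an unbiased variance-reduced scheme, $a_*$ is a threshold up to absolute constants. Below it, the inequality used in [1] holds. Above it, the scheme has no worst-case guarantee (Theorem 4).

*Table 1: Tight complexities for compression parameter $\omega\ge1$ and feedback parameter $\alpha=1/(1+\omega)$. The number $D\ge\Delta$ bounds $f^*-\frac1m\sum_if_i^*$.*

| Method | Iterations divided by $T$ | Result |
|---|---|---|
| DC-GD [1] | $\Theta\big(\frac\omega m\cdot\frac{LD}{\epsilon^2}\big)$ | Cor 2 |
| Error-compensated DC [9] | $\Theta\big(\frac\omega{\sqrt m}\cdot\frac{\sqrt{LD}}\epsilon\big)$ | Cor 2 |
| DIANA-GD, optimal among unbiased schemes | $\Theta\big(1+\omega/m^{1/3}\big)$ | Cor 2, 3 |
| DASHA, optimal among all schemes | $\Theta\big(1+\omega/\sqrt m\big)$ | Cor 2, 3 |

For DIANA-GD, the analysis of [1] gives $1+\omega^{3/2}/\sqrt m$ (see [7]).

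**Scope.** The lower bounds concern constant stepsizes, the iterates themselves, sufficiently small $\epsilon$, and unrestricted dimension. They take the worst case over the compression operators admitted in [1]. Those in Table 1 also hold in mean square for random sparsification. For estimators that sample data we prove upper bounds only. We do not treat the PL condition, biased compressors, or methods whose mean lags behind the gradient, such as EF21.

**Borrowed ideas.** Describing algorithms by transfer functions is standard in control-theoretic analyses [17]. Our auxiliary sequence is an exponentially weighted version of the restarted virtual iterates of Koloskova et al. [16], who treat correlated noise with a fixed variance bound. Here the variance depends on the path, and the linear program describes that feedback. Fresh noise directions and functions that are flat along them at the iterates follow Drori and Shamir [12].

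## 2 Notation and Assumptions

### 2.1 Notation

We write $a:=L\eta$. The symbols $O,\Omega,\Theta,\asymp$ hide absolute constants unless stated otherwise. For a random sequence, $\|u\|_K^2:=\sum_{k<K}\mathbb E\|u^k\|^2$. Sequences vanish at negative times unless they are defined there.

A *filter* is a real power series $F(z)=\sum_{j\ge0}F_jz^j$ with $\sum_j(1+j)|F_j|<\infty$. It acts on sequences by convolution, so $z$ is the one-step delay. We put $\|F\|_1=\sum|F_j|$, $\|F\|_2^2=\sum F_j^2$ and $\|F\|_\infty=\max_{|z|=1}|F(z)|$. In Assumption 1, $H$ may be a finite list of filters, and then $|H|^2$ and $\|H\dot y\|^2$ are sums over the list.

For $\alpha\in(0,1]$ and integers $\tau\ge1$, let

$$E_\alpha=\frac1{1-(1-\alpha)z},\qquad P_\alpha=\alpha zE_\alpha,\qquad S_\tau=1+z+\dots+z^{\tau-1}.$$

Direct computation gives, for $|z|=1$,

$$|P_\alpha|^2=\frac{\alpha^2}{\alpha^2+(1-\alpha)|1-z|^2},\qquad\|P_\alpha\|_2^2=\frac\alpha{2-\alpha},\qquad(1-z)E_\alpha=1-P_\alpha .\tag{2.1}$$

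Martingale differences are orthogonal, so they satisfy $\|Fw\|_K\le\|F\|_2\|w\|_K$.

### 2.2 Assumptions

**Assumption 2.** The gradient of $f$ is $L$-Lipschitz, $f(x^0)-f^*\le\Delta$ with $f^*=\inf f$, and $T\ge1$.

For compression schemes we assume that every $f_i$ is $L$-smooth. For finite sums we assume that the list of all component gradients is $L$-Lipschitz in the root-mean-square norm.

## 3 Main Unified Theorem and Simple Special Cases

### 3.1 Main unified theorem

**Definition 1 (Critical stepsize).** For a nonnegative sequence $\beta=(\beta_\tau)_{\tau\ge1}$, let

$$\Lambda(\beta):=\sup\Big\{\int|H|^2d\mu\ :\ \int|S_\tau|^2d\mu\le\beta_\tau\ \text{ for all }\tau\ge1\Big\},\tag{3.1}$$

where $\mu$ ranges over finite nonnegative measures on the unit circle. For $a\in(0,1]$, put

$$\Phi(a):=\|P_aN\|_2^2,\qquad M_\tau:=\|S_\tau N\|_2^2,\qquad\Gamma(a):=a^2\,\Lambda\big((\Phi(a)\tau^2+M_\tau)_\tau\big).$$

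The critical normalized stepsize is $a_*:=\max\{a\in(0,1]:\Gamma(a)\le1\}$.

These quantities have a simple meaning. Errors affect convergence only through their average over about $1/a$ steps, so noise of unit variance acts like a squared gradient of size $\Phi(a)$. In $\tau$ steps, such a gradient and such noise move the iterate by a squared distance of about $\eta^2(\Phi(a)\tau^2+M_\tau)$. The program (3.1) finds the noisiest variation of the local gradients that these distances permit.

The functional $\Lambda$ is monotone and positively homogeneous, and $\Lambda(\beta)\le\|H\|_\infty^2\beta_1$. By (2.1), $\Phi$ is positive, continuous and nondecreasing. Hence $\Gamma(a)/a^2$ is nondecreasing and $\Gamma(a)/(a^2\Phi(a))$ is nonincreasing. It follows that $\Gamma$ is continuous, $a_*$ exists, and

$$\Gamma(ta)\le t^2\Gamma(a)\ \text{ for }t\le1,\qquad\Gamma(a_*)=1\ \text{ unless }a_*=1.\tag{3.2}$$

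A point mass of size $\Phi(a)$ is feasible in the program for $\Gamma(a)$, and so is $|N|^2d\theta/2\pi$. Therefore

$$\Gamma(a)\ge a^2\max\big\{\Phi(a)\|H\|_\infty^2,\ \|HN\|_2^2\big\}.\tag{3.3}$$

**Theorem 1 (Unified upper bound).** Let Assumptions 1 and 2 hold. If

$$a\le\frac{a_*}{10}\qquad\text{and}\qquad\Phi(a)\,(A\Delta+B\epsilon^2+C)\le\frac{\epsilon^2}{700},$$

then $K=\lceil12T/a\rceil$ iterations of (1.2) give

$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(x^k)\|^2\le\epsilon^2 .\tag{3.4}$$

**Proposition 1 (Closed forms).**

1. Let $N=1$, so that the estimator is unbiased. Put $H^*(t)=\max_{t\le\theta\le\pi}|H(e^{i\theta})|$ and $\|H^*\|_2^2=\frac1\pi\int_0^\pi H^*(t)^2dt$. Then
$$1/a_*\asymp1+\|H\|_\infty^{2/3}+\|H^*\|_2 .$$
2. If $H$ is a constant $h$, then $1/a_*\asymp1+|h|\,\|N\|_2$.

Thus a narrow peak of $|H|$ at frequency $\theta$ costs as much as if it filled the whole band $[0,\theta]$.

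### 3.2 Simple special cases

As in the corollaries of [1], all memories are initialized exactly at $x^0$. Below, $b$ is the minibatch size and $p$ is the refresh probability. For SAGA with $n$ components, $p=b/n$.

**Corollary 1.** The following estimators satisfy Assumption 1, and Theorem 1 gives the stated bounds. Constants that are not listed are zero.

| Estimator | $N$ | Other parameters | Iterations divided by $T$ |
|---|---|---|---|
| Assumption 1 of [1], with $\sigma_0=0$ | $1$ | $H=0$, $A=A_1+D_1A_2/\rho$, likewise $B,C$ | $O\big(1+B+\frac{A\Delta+C}{\epsilon^2}\big)$ |
| L-SVRG, SAGA | $1$ | $H=\sqrt{12/b}\,E_p$ | $O\big(1+(bp^2)^{-1/3}\big)$ |
| PAGE ($c=1/b$), MARINA ($c=\omega/m$) | $E_p$ | $H=\sqrt{2c}$ | $O\big(1+\sqrt{c/p}\big)$ |

## 4 Linear Compression Schemes for Nonconvex Federated Optimization

### 4.1 Compression operators and the linear framework

As in [1], an *$\omega$-compression operator* is a random map $\mathcal C$ with $\mathbb E\,\mathcal C(u)=u$ and $\mathbb E\|\mathcal C(u)-u\|^2\le\omega\|u\|^2$ for all $u$. The operators $\mathcal C_i^k$ are independent across workers and rounds. We assume $\omega>0$ and write $v:=\omega/m$.

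In the following framework, each worker filters its gradients and its past compression errors. The server inverts the gradient filter. This is the structure of predictive coding with noise feedback.

> **Algorithm 1: Linear compression framework**
>
> **Input:** $x^0$, $\eta$, a number $\kappa$, and filters $V,R$ with $\kappa+V_0=1$ and $R_0=0$. Set $g^{-1}=\nabla f(x^0)$.
>
> For $k=0,1,2,\dots$:
> 1. Worker $i$ computes $y_i^k=\nabla f_i(x^k)$ and $\dot y_i^k=y_i^k-y_i^{k-1}$, with $\dot y_i^0=0$.
> 2. It forms $u_i^k=\kappa y_i^k+(V\dot y_i)^k+(Rw_i)^k$.
> 3. It sends $\mathcal C_i^k(u_i^k)$ and records $w_i^k=\mathcal C_i^k(u_i^k)-u_i^k$.
> 4. The server solves $\kappa g^k+(V\dot g)^k=\frac1m\sum_i\mathcal C_i^k(u_i^k)$ for $g^k$, where $\dot g^j=g^j-g^{j-1}$ for $j\ge0$.
> 5. It sets $x^{k+1}=x^k-\eta g^k$.

The condition $\kappa+V_0=1$ only fixes the scale of the messages. A scheme with $\kappa=0$ is *variance reduced*, since constant gradients produce no messages.

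**Definition 2 (Stable scheme).** A scheme is *stable* if $\omega\|R\|_2^2\le\frac12$ and the power series

$$N:=\frac{1+R}{\kappa+(1-z)V}$$

is a filter.

The first condition keeps recycled compression errors from amplifying themselves. Replacing $\frac12$ by another fixed number below $1$ changes only constants.

**Lemma 1.** A stable scheme satisfies Assumption 1 with this $N$, with $w=\frac1m\sum_iw_i$, and with

$$H=\sqrt{24v}\,V,\qquad A=24v\kappa^2L,\qquad B=0,\qquad C=48v\kappa^2L\Delta_f^*.$$

Here $\Delta_f^*=f^*-\frac1m\sum_i\inf f_i$. If $\kappa=0$, then $A=C=0$ and $\Delta_f^*$ need not be finite.

### 4.2 The complexity of every scheme

Let $m\ge2$. A *problem* consists of a dimension, $L$-smooth functions $f_i$, a starting point with $f(x^0)-f^*\le\Delta$, and $\omega$-compression operators. We say that a scheme *has complexity* $\Theta(K_\epsilon)$ if both of the following hold for all sufficiently small $\epsilon$:

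- Some stepsize gives (3.4) on every problem with $K=O(K_\epsilon)$.
- For every stepsize $\eta>0$, there is a problem on which $\|\nabla f(x^k)\|\ge\epsilon$ throughout the first $\Omega(K_\epsilon)$ iterations, with probability one.

The hidden constants are absolute. How small $\epsilon$ must be may depend on the scheme and the problem parameters, but not on $\eta$.

From now on, the quantities $\Gamma$ and $a_*$ of a scheme are computed with $H=\sqrt v\,V$.

**Theorem 2 (Variance-reduced schemes).** Every stable scheme with $\kappa=0$ has complexity

$$\Theta\Big(\frac1{a_*}\cdot\frac{L\Delta}{\epsilon^2}\Big).$$

**Theorem 3 (All other schemes).** Fix $D\ge\Delta$ and restrict to problems with $\Delta_f^*\le D$. A stable scheme with $\kappa\ne0$ has complexity

$$\Theta\Big(v\kappa^2N(1)^2\,\frac{L^2\Delta D}{\epsilon^4}\Big)\ \text{ if }N(1)\ne0,\qquad\Theta\Big(|\kappa|\,\Big\|\frac N{1-z}\Big\|_2\frac{L\Delta\sqrt{vLD}}{\epsilon^3}\Big)\ \text{ if }N(1)=0 .$$

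In particular, no choice of filters produces an exponent strictly between $2$ and $3$, or between $3$ and $4$.

For a fully variance-reduced estimator with $\sigma_0=0$, the recursions and the stepsize rule of [1] imply

$$\sum_{k<K}\mathbb E\|g^k\|^2\le\frac1{L\eta}\sum_{k<K}\mathbb E\|\nabla f(x^k)\|^2\qquad\text{for all }K.\tag{4.1}$$

This inequality and the descent lemma give the $O(1/K)$ rate. The next theorem shows that it is also necessary, up to a constant factor in the stepsize.

**Theorem 4 (Converse for unbiased schemes).** Consider a stable scheme with $\kappa=0$ and $N=1$.

1. If $a\le a_*/50$, then (4.1) holds on every problem.
2. There is $T_0$, depending only on the scheme, $\omega$ and $m$, with the following property. If $a\ge70a_*$ and $T\ge T_0$, then for every $K$ there is a problem on which $\|\nabla f(x^k)\|\ge\epsilon$ for all $k<K$, with probability one.

So if the stepsize $\eta$ has a finite worst-case iteration bound for every accuracy, then the stepsize $\eta/3500$ satisfies (4.1).

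### 4.3 DC, DIANA and the best linear schemes

**Corollary 2.** Let $0<\alpha\le1/(1+\omega)$. The following schemes are stable and have the stated complexity.

| Scheme | $\kappa$ | $V$ | $R$ | $N$ | Complexity divided by $T$ |
|---|---|---|---|---|---|
| DC-GD | $1$ | $0$ | $0$ | $1$ | $\Theta(vLD/\epsilon^2)$ |
| Error-compensated DC | $1$ | $0$ | $-P_\alpha$ | $1-P_\alpha$ | $\Theta(\sqrt{vLD/\alpha}\,/\epsilon)$ |
| DIANA-GD | $0$ | $E_\alpha$ | $-P_\alpha$ | $1$ | $\Theta(1+(v/\alpha^2)^{1/3})$ |
| DASHA | $0$ | $1$ | $-P_\alpha$ | $E_\alpha$ | $\Theta(1+\sqrt{v/\alpha})$ |

**Corollary 3 (Optimal designs).** Every stable scheme with $\kappa=0$ has $1/a_*=\Omega(1+\omega/\sqrt m)$. If it is unbiased, then $1/a_*=\Omega(1+\omega/m^{1/3})$.

Thus no stable linear predictor of the local gradients, of any order, improves on DIANA's exponential average by more than a constant factor.

**Corollary 4 (DIANA with stochastic local gradients).** Let $\alpha=1/(1+\omega)$, and let the workers sample independently. With local variance at most $\sigma^2$, DIANA-SGD attains (3.4) with

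$$K=O\Big(T\Big[1+\frac\omega{m^{1/3}}+\frac{(1+\omega)\sigma^2}{m\epsilon^2}\Big]\Big).$$

With $c=\frac{1+\omega}{mb}$, DIANA-LSVRG and DIANA-SAGA attain it with

$$K=O\Big(T\Big[1+\frac\omega{m^{1/3}}+\Big(\frac c{p^2}\Big)^{1/3}+\Big(\frac cp\Big)^{1/2}\Big]\Big).$$

**Proposition 2 (Random sparsification).** Suppose that every operator keeps each coordinate independently with probability $1/(1+\omega)$ and multiplies it by $1+\omega$. Then the lower bounds of Theorem 3 and Corollary 2 remain true, with the conclusion $\mathbb E\|\nabla f(x^k)\|^2\ge\epsilon^2/2$.

## References

[1] Z. Li, P. Richtárik. A unified analysis of stochastic gradient methods for nonconvex federated optimization. arXiv, 2020.

[2] E. Gorbunov, F. Hanzely, P. Richtárik. A unified theory of SGD: variance reduction, sampling, quantization and coordinate descent. AISTATS, 2020.

[3] A. Khaled, P. Richtárik. Better theory for SGD in the nonconvex world. TMLR, 2023.

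[4] K. Mishchenko, E. Gorbunov, M. Takáč, P. Richtárik. Distributed learning with compressed gradient differences. arXiv:1901.09269.

[5] S. Horváth, D. Kovalev, K. Mishchenko, S. Stich, P. Richtárik. Stochastic distributed learning with gradient quantization and variance reduction. arXiv:1904.05115.

[6] Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: a simple and optimal probabilistic gradient estimator for nonconvex optimization. ICML, 2021.

[7] E. Gorbunov, K. Burlachenko, Z. Li, P. Richtárik. MARINA: faster non-convex distributed learning with compression. ICML, 2021.

[8] A. Tyurin, P. Richtárik. DASHA: distributed nonconvex optimization with communication compression and optimal oracle complexity. ICLR, 2023.

[9] J. Wu, W. Huang, J. Huang, T. Zhang. Error compensated quantized SGD and its applications to large-scale distributed optimization. ICML, 2018.

[10] X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. NeurIPS, 2022.

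[11] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

[12] Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML, 2020.

[13] A. Rubbens, S. Colla, J. Hendrickx. Computer-aided analyses of stochastic first-order methods, via interpolation conditions for stochastic optimization. arXiv:2507.05466.

[14] H. Hu, Y. Ouyang. Stochastic interpolation via a polynomial-size semidefinite program. arXiv:2612.00831.

[15] D. Berg Thomsen, A. Taylor, A. Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594.

[16] A. Koloskova, R. McKenna, Z. Charles, K. Rush, B. McMahan. Gradient descent with linearly correlated noise: theory and applications to differential privacy. NeurIPS, 2023.

[17] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim., 2016.

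[18] A. Taylor, J. Hendrickx, F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. SIAM J. Optim., 2017.

## Appendix A: Missing Proofs for the Main Unified Theorem

### A.1 Proof of Theorem 1

Write $\Phi=\Phi(a)$, $G=\|\nabla f(x)\|_K^2$, $W=\|w\|_K^2$ and $X=\Phi W$. All these quantities are finite.

**Lemma 2.** For every $a\in(0,1]$ and every $K$, we have $\Phi\|H\dot y\|_K^2\le2\Gamma(a)\max\{G,X\}$.

*Proof.* We switch off the inputs at time $K$ and let the filter run on. Put $\hat p^k=\nabla f(x^k)$ and $\hat w^k=w^k$ for $0\le k<K$, and let both vanish otherwise. Define

$$\hat x^k=x^0\quad(k\le0),\qquad\hat x^{k+1}=\hat x^k-\eta(\hat p+N\hat w)^k\quad(k\ge0).$$

Then $\hat x^k=x^k$ for $0\le k\le K$, and $\hat x^{k+1}-\hat x^{k+1-\tau}=-\eta(S_\tau\hat p+S_\tau N\hat w)^k$.

Let $\hat y^k=Y(\hat x^k)-Y(\hat x^{k-1})$, so that $(S_\tau\hat y)^k=Y(\hat x^k)-Y(\hat x^{k-\tau})$. The Lipschitz property and orthogonality of the $w^k$ give

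$$\sum_{k\in\mathbb Z}\mathbb E\|(S_\tau\hat y)^k\|^2\le2a^2(\tau^2G+M_\tau W)\le\frac{2a^2\max\{G,X\}}\Phi\,(\Phi\tau^2+M_\tau).\tag{A.1}$$

The case $\tau=1$ shows that $\hat y$ is square summable. Let $d\mu=\mathbb E\|\sum_k\hat y^ke^{ik\theta}\|^2d\theta/2\pi$. By Parseval's identity, $\sum_k\mathbb E\|(F\hat y)^k\|^2=\int|F|^2d\mu$ for every filter $F$. Hence (A.1) and homogeneity of $\Lambda$ give

$$\int|H|^2d\mu\le2\Gamma(a)\max\{G,X\}/\Phi .$$

By causality, $(H\hat y)^k=(H\dot y)^k$ for $k<K$, and the lemma follows. ∎

We now prove the theorem. Let $q=P_aNw$, so that $q^0=0$ and $q^{k+1}=(1-a)q^k+a(Nw)^k$. Then $\|q\|_K^2\le X$. The points $\tilde x^k=x^k+q^k/L$ satisfy

$$\tilde x^{k+1}=\tilde x^k-\eta\big(\nabla f(x^k)+q^k\big),\qquad\|\nabla f(\tilde x^k)-\nabla f(x^k)\|\le\|q^k\| .$$

Since $a\le1$, smoothness gives

$$\begin{aligned}f(\tilde x^{k+1})&\le f(\tilde x^k)-\tfrac\eta2\|\nabla f(\tilde x^k)\|^2+\tfrac\eta2\|\nabla f(\tilde x^k)-\nabla f(x^k)-q^k\|^2\\&\le f(\tilde x^k)-\tfrac\eta4\|\nabla f(x^k)\|^2+\tfrac{5\eta}2\|q^k\|^2 .\end{aligned}$$

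Summing and taking expectations, we obtain

$$G\le\frac{4\Delta}\eta+10X,\qquad\mathbb Ef(\tilde x^k)-f^*\le\Delta+\frac{5\eta}2X\quad(k\le K).\tag{A.2}$$

Smoothness and $\|\nabla f\|^2\le2L(f-f^*)$ imply $f(x^k)-f^*\le2(f(\tilde x^k)-f^*)+\|q^k\|^2/L$. Since $aK\ge1$,

$$\sum_{k<K}\mathbb E[f(x^k)-f^*]\le2K\Delta+6\eta KX .$$

Multiply (1.4) by $\Phi$, and use this bound, Lemma 2 and (A.2):

$$X\le\big(2\Gamma(a)+\Phi B\big)\Big(\frac{4\Delta}\eta+10X\Big)+12\Phi A\eta K\,X+\Phi K(4A\Delta+C).$$

By (3.2), $\Gamma(a)\le1/100$, so $2\Gamma(a)+\Phi B\le1/40$. Also $\eta K\le13\Delta/\epsilon^2$, so $12\Phi A\eta K\le156/700<1/4$. The last term is at most $K\epsilon^2/175$. Therefore $X\le\Delta/(5\eta)+2K\epsilon^2/175$, and

$$G\le\frac{6\Delta}\eta+\frac{20}{175}K\epsilon^2\le K\epsilon^2 .\qquad∎$$

### A.2 Proof of Proposition 1

*Part 1.* Here $M_\tau=\tau$ and $a/2\le\Phi(a)\le a$. We show that $\Gamma(a)\asymp a^3\|H\|_\infty^2+a^2\|H^*\|_2^2$, which implies the claim.

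Let $\mu$ be feasible, let $t\in(0,\pi]$, and take $\tau=\lfloor\pi/t\rfloor\ge\pi/(2t)$. For $|\theta|\le t$ we have $|S_\tau(e^{i\theta})|\ge2\tau/\pi$. Hence

$$\mu\{|\theta|\le t\}\le\frac{\pi^2}4\Big(a+\frac1\tau\Big)\le3(a+t).$$

The function $H^*$ is nonincreasing and $|H(e^{i\theta})|\le H^*(|\theta|)$. Integrating over its level sets gives

$$\int|H|^2d\mu\le3a\|H\|_\infty^2+3\int_0^\pi H^*(t)^2dt .$$

For the reverse inequality, (3.3) supplies the first term. For the second, let $\theta(t)$ be the smallest maximizer of $|H(e^{i\theta})|$ on $[t,\pi]$. Let $\mu$ be the image of $dt/2\pi$ on $[0,\pi]$ under $t\mapsto e^{i\theta(t)}$. Since $|S_\tau(e^{i\theta})|\le\min\{\tau,\pi/\theta\}$ and $\theta(t)\ge t$,

$$\int|S_\tau|^2d\mu\le\frac1{2\pi}\int_0^\pi\min\{\tau^2,\pi^2/t^2\}\,dt\le\tau .$$

So $\mu$ is feasible, and its value is $\|H^*\|_2^2/2$.

*Part 2.* The constraint $\tau=1$ bounds the mass of $\mu$ by $\Phi(a)+M_1\le2\|N\|_2^2$. With (3.3), this gives $\Gamma(a)\asymp a^2h^2\|N\|_2^2$. ∎

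## Appendix B: Convergence Results and Proofs for Specific Estimators

**Lemma 3 (Error loop).** Let $u=r+Rw$, where $w$ is a square-integrable martingale difference sequence with $\mathbb E\|w^k\|^2\le\omega\mathbb E\|u^k\|^2$. If $\omega\|R\|_2^2\le\frac12$, then $\|u\|_K^2\le12\|r\|_K^2$.

*Proof.* We have $\|u\|_K\le\|r\|_K+\|R\|_2\|w\|_K\le\|r\|_K+2^{-1/2}\|u\|_K$, and $(1-2^{-1/2})^{-2}<12$. ∎

By (2.1), the condition on $R$ holds for $R=-P_\alpha$ whenever $\alpha\le1/(1+\omega)$.

### B.1 Proof of Lemma 1

Square integrability follows by induction on $k$. Let $e^k=g^k-\nabla f(x^k)$. Averaging the messages and subtracting the gradient terms from the server's equation gives

$$(\kappa+(1-z)V)e=(1+R)w .$$

Thus $e=Nw$. Independence of the operators and Lemma 3 give

$$\|w\|_K^2\le\frac vm\sum_i\|u_i\|_K^2\le\frac{24v}m\sum_i\big(\|V\dot y_i\|_K^2+\kappa^2\|y_i\|_K^2\big).$$

Take $Y=m^{-1/2}(\nabla f_i)_i$ and use $\frac1m\sum_i\|\nabla f_i\|^2\le2L(f-f^*+\Delta_f^*)$. ∎

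### B.2 Proof of Corollary 1

*The assumption of [1].* It states that $g^k$ is unbiased and that, with $F_k=f(x^k)-f^*$,

$$\mathbb E_k\|g^k\|^2\le2A_1F_k+B_1\|\nabla f(x^k)\|^2+D_1\sigma_k^2+C_1,$$

$$\mathbb E_k\sigma_{k+1}^2\le(1-\rho)\sigma_k^2+2A_2F_k+B_2\|\nabla f(x^k)\|^2+C_2 .$$

Sum the second inequality to bound $\rho\sum_{k<K}\mathbb E\sigma_k^2$, and insert the result into the sum of the first. This gives (1.4).

*L-SVRG and SAGA.* Let $r_j^k$ be the current gradient of component $j$ minus its stored gradient. Let $I_j^k$ indicate a refresh. Then

$$r_j^{k+1}=\dot y_j^{k+1}+(1-p)r_j^k-p\,\xi_j^k,\qquad\xi_j^k=(I_j^k/p-1)r_j^k .$$

So $r_j=E_p\dot y_j-P_p\xi_j$. Lemma 3 with $\omega=1/p-1$ gives $\|r_j\|_K^2\le12\|E_p\dot y_j\|_K^2$. The sampling error $\nu^k$ has conditional variance at most $\frac1{bn}\sum_j\|r_j^k\|^2$. With $Y=n^{-1/2}(\nabla f_j)_j$, we obtain

$$\|\nu\|_K^2\le\frac{12}b\|E_p\dot y\|_K^2 .\tag{B.1}$$

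The function $|E_p(e^{i\theta})|$ is nonincreasing on $[0,\pi]$. Hence Proposition 1 gives, for $N=1$ and $H=\sqrt c\,E_p$,

$$1/a_*\asymp1+(c/p^2)^{1/3}+(c/p)^{1/2}.\tag{B.2}$$

If $cp\le1$, the last term is at most the middle one.

*PAGE and MARINA.* The error satisfies $e^0=0$ and $e^k=(1-I^k)(e^{k-1}+\nu^k)$. Here $I^k$ is an independent Bernoulli($p$) variable, and $\nu^k$ is conditionally centered with variance at most $c\|\dot y^k\|^2$. So $w^k=e^k-(1-p)e^{k-1}$ is a martingale difference, $e=E_pw$, and

$$\|w\|_K^2\le p(1-p)\|e\|_K^2+c\|\dot y\|_K^2\le\tfrac12\|w\|_K^2+c\|\dot y\|_K^2 .$$

Apply part 2 of Proposition 1. ∎

### B.3 Proof of Corollary 2

DC-GD sends $\mathcal C(y_i^k)$. Its error-compensated version sends $\mathcal C(y_i^k+\alpha h_i^k)$, where $h_i^k$ accumulates past gradients minus past messages. Then $h_i^{k+1}=(1-\alpha)h_i^k-w_i^k$, so $R=-P_\alpha$ and $N/(1-z)=E_\alpha$. Both rows follow from Theorem 3.

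DIANA uses $u_i^k=y_i^k-h_i^k$ and $h_i^{k+1}=h_i^k+\alpha\,\mathcal C(u_i^k)$. Hence

$$u_i^{k+1}=\dot y_i^{k+1}+(1-\alpha)u_i^k-\alpha w_i^k,$$

that is, $u_i=E_\alpha\dot y_i-P_\alpha w_i$. Apply Theorem 2 and (B.2), noting that $v\alpha\le1$.

DASHA uses $u_i^k=\dot y_i^k-\alpha(g_i^{k-1}-y_i^{k-1})$ and $g_i^k=g_i^{k-1}+\mathcal C(u_i^k)$. Hence $g_i-y_i=E_\alpha w_i$ and $u_i=\dot y_i-P_\alpha w_i$. Apply Theorem 2 and part 2 of Proposition 1. ∎

### B.4 Proof of Corollary 3

For $\kappa=0$ we have $VN=(1+R)/(1-z)$. For $j\le\omega/2$, the Cauchy–Schwarz inequality gives

$$(VN)_j=1+R_1+\dots+R_j\ge1-\sqrt{j/(2\omega)}\ge\tfrac12 .$$

So $\|VN\|_2^2\ge\omega/8$, and (3.3) gives $\Gamma(a)\ge a^2\omega^2/(8m)$.

Now let $N=1$ and $J=\lfloor\omega/2\rfloor+1$. Fejér means are bounded by the supremum norm, so

$$\|V\|_\infty\ge\sum_{j<J}(1-j/J)V_j\ge\omega/8 .$$

Then (3.3) gives $\Gamma(a)\ge a^3\omega^3/(128m)$. ∎

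### B.5 Proof of Corollary 4

Let $\nu_i$ be the error of the local estimator. As in B.3,

$$u_i=E_\alpha\dot y_i+(1-P_\alpha)\nu_i-P_\alpha w_i .$$

Since $\|1-P_\alpha\|_2^2\le2$, Lemma 3 bounds the total error $w=\frac1m\sum_i(\nu_i+w_i)$ by

$$\|w\|_K^2\le\frac1m\sum_i\Big(24v\|E_\alpha\dot y_i\|_K^2+\frac{1+48\omega}m\|\nu_i\|_K^2\Big).$$

For SGD, the second term contributes $C=(1+48\omega)\sigma^2/m$. For L-SVRG and SAGA, let $Y$ list all component gradients. Jensen's inequality and (B.1) give (1.4) with

$$|H|^2=24v|E_\alpha|^2+576\,c\,|E_p|^2 .$$

Both summands are nonincreasing in $|\theta|$. Apply Proposition 1 and Theorem 1 with $N=1$. ∎

## Appendix C: Lower Bounds and Proofs for Linear Compression Schemes

### C.1 From a signal to a hard problem

We use the following interpolation theorem.

**Lemma 4 ([18]; the bound on the infimum is from [12]).** Suppose that finitely many triples $(x_j,p_j,F_j)$ satisfy, for all $j,l$,

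$$\Big|F_j-F_l-\tfrac12\langle p_j+p_l,x_j-x_l\rangle\Big|\le\frac\ell4\|x_j-x_l\|^2-\frac1{4\ell}\|p_j-p_l\|^2 .$$

Then there is an $\ell$-smooth function $F$ with $F(x_j)=F_j$, $\nabla F(x_j)=p_j$ and $\inf F\ge\min_j\{F_j-\|p_j\|^2/(2\ell)\}$.

Put $c(a)=a(1-a/8)_+$. Then $c(a)\le\min\{a,2\}$, and $c(a)=0$ for $a\ge8$.

**Lemma 5 (Realization).** Fix a stable scheme, $m\ge2$, $\eta>0$, integers $K\ge1$ and $k_1\ge0$, and numbers $\delta\ge0$ and $0<a'\le\min\{a/2,1\}$. For $0\le k<K$, let $y^k$ be Euclidean vectors with increments $\dot y^k$, where $\dot y^0=0$, and let $s_k\ge0$. For $l<k$, put

$$Q_{kl}^2=\sum_{j<k}s_j^2\,\big((S_{k-l}N)_{k-1-j}\big)^2 .$$

Assume that, for all these indices,

$$8s_k^2\le v\,\|\kappa y^k+(V\dot y)^k\|^2,\tag{C.1}$$

$$\|y^k-y^l\|\le\frac a6\big(\delta(k-l)+Q_{kl}\big).\tag{C.2}$$

Then there are $L$-smooth functions $f_i$ and independent $\omega$-compression operators such that, from $x^0=0$ and for every outcome,

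$$\|\nabla f(x^k)\|\ge\epsilon\quad(k\le k_1),\qquad\|\nabla f(x^k)\|^2\ge\sum_{j<k}s_j^2\,\big((P_{a'}N)_{k-j}\big)^2\quad(k<K),\tag{C.3}$$

$$L\big(f(x^0)-f^*\big)\le(c(a)k_1+1)\epsilon^2+(1+aK)\delta^2 .\tag{C.4}$$

If $N=1$ and $as_j^2\ge32\delta^2$ for all $j\ge k_0$, then $K$ can be replaced by $k_0$ in (C.4).

*Proof.* The space is an orthogonal sum of five blocks:

- a scalar *drift* block $x_{\rm d}$, which moves at constant speed;
- a *clock* block $x_{\rm c}$, where noise keeps different iterates apart;
- a *signal* block $x_{\rm s}$, which contains the vectors $y^k$;
- a *trap* block $x_{\rm t}$, where noise produces a gradient;
- a scalar *start* block $x_{\rm o}$, which supplies the gradient until time $k_1$.

*Step 1: the operators.* Give each pair $(i,k)$ with $k<K$ its own plane in the clock block and its own line in the trap block. Let $\xi_i^k$ be uniform on three unit vectors at mutual angles of $120^\circ$ in the plane. Let $\xi_i'^k$ be uniform on the two unit vectors of the line. All these variables are independent. Define

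$$\mathcal C_i^k(u)=u+\sqrt m\,s_k(\xi_i^k+\xi_i'^k)\,\mathbf 1\{\omega\|u\|^2\ge2ms_k^2\}.$$

These are $\omega$-compression operators. For $k\ge K$, use the identity.

If all indicators equal one, then $w^k=s_k(\zeta^k+\zeta'^k)$, where $\zeta^k=m^{-1/2}\sum_i\xi_i^k$ and $\zeta'^k=m^{-1/2}\sum_i\xi_i'^k$. For every outcome, all the vectors $\zeta^k,\zeta'^k$ are orthonormal.

*Step 2: distances.* Let $\bar N_t=N_0+\dots+N_{t-1}$, with $\bar N_t=0$ for $t\le0$. For $k<K$, a *node of time $k$* is any possible value of

$$(x_{\rm d},x_{\rm c})=\Big(\eta\delta k,\ -\eta\sum_js_j\bar N_{k-j}\zeta^j\Big).$$

Two possible values $\zeta,\tilde\zeta$ of $\zeta^j$ have inner product in $[-\frac12,1]$. Checking both endpoints shows that $\|r\zeta-r'\tilde\zeta\|^2\ge(r-r')^2/4$ for all real $r,r'$. Also $\bar N_{k-j}-\bar N_{l-j}=(S_{k-l}N)_{k-1-j}$. So two nodes of times $l<k$, even from different outcomes, satisfy

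$$\mathrm{dist}^2\ge\eta^2\Big(\delta^2(k-l)^2+\tfrac14Q_{kl}^2\Big)\ge\frac{\eta^2}9\big(\delta(k-l)+Q_{kl}\big)^2 .\tag{C.5}$$

*Step 3: the functions.* We apply Lemma 4 three times with $\ell=L/2$.

First, choose $\psi(x_{\rm d},x_{\rm c},x_{\rm s})$. At each node of time $k$, with $x_{\rm s}=0$, prescribe the value $0$ and the gradient $(0,0,y^k)$. The left side in Lemma 4 vanishes. The right side is nonnegative by (C.2) and (C.5).

Second, choose $\varphi(x_{\rm d},x_{\rm c})$. At each node of time $k$, prescribe the value $-\eta\delta^2k$ and the gradient $(-\delta,0)$. These are the data of a linear function, so Lemma 4 applies. It gives $\inf\varphi\ge-\eta\delta^2K-\delta^2/L$.

Under the additional hypothesis of the lemma, prescribe the value $-\eta\delta^2\min\{k,k_0\}$ instead. The left side in Lemma 4 is then $\eta\delta^2\,\#\{j:\max\{l,k_0\}\le j<k\}$. By (C.5), the right side is at least $\frac{a\eta}{32}\sum_{l\le j<k}s_j^2$, which suffices. In this case $\inf\varphi\ge-\eta\delta^2k_0-\delta^2/L$.

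Third, choose $\varphi_0(x_{\rm o})$. At $x_{\rm o}=\eta\epsilon k$, for $0\le k\le k_1$, prescribe the value $-c(a)\epsilon^2k/L$ and the slope $-\epsilon$. For points $\tau$ steps apart, the left side is $\tau\eta\epsilon^2\min\{1,a/8\}$ and the right side is $\tau^2\eta\epsilon^2a/8$. So Lemma 4 applies, and $\inf\varphi_0\ge-(c(a)k_1+1)\epsilon^2/L$.

Choose numbers $\chi_i$ with $\sum_i\chi_i=0$ and $\frac12\le|\chi_i|\le1$. Pairs $(1,-1)$ and at most one triple $(1,-\frac12,-\frac12)$ suffice. Set

$$f=\varphi+\varphi_0+\frac{a'}{2\eta}\|x_{\rm t}\|^2,\qquad f_i=f+\chi_i\psi .$$

The three terms of $f$ act on separate blocks, so $f$ is $L/2$-smooth. Hence each $f_i$ is $L$-smooth. Their average is $f$, and (C.4) holds.

*Step 4: the run.* Suppose that all indicators equal one before round $k$. Since $g=\nabla f(x)+Nw$, each iterate $x^j$ with $j\le k$ lies over a node of time $j$ and has $x_{\rm s}^j=0$. The signal component of $u_i^k$ is therefore $\chi_i(\kappa y^k+(V\dot y)^k)$. By (C.1), $\omega\|u_i^k\|^2\ge2ms_k^2$. By induction, all indicators equal one for $k<K$.

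The trap component of $\nabla f(x^k)$ is then $-(P_{a'}N(s\zeta'))^k$. Its squared norm is the sum in (C.3). The start component equals $-\epsilon$ for $k\le k_1$. This proves (C.3). ∎

Taking $y^k=0$, $s_k=0$, $\delta=0$ and $k_1=K$ gives a baseline bound:

$$\text{if }c(a)K+1\le T,\text{ then some problem has }\|\nabla f(x^k)\|\ge\epsilon\text{ for all }k<K.\tag{C.6}$$

### C.2 Proof of Theorem 2

*Upper bound.* The filter $H$ of Lemma 1 multiplies $\Gamma$ by $24$. By (3.2), its critical stepsize is at least $a_*/5$. Apply Theorem 1 with $a=a_*/50$.

*Lower bound.* Let $K=\lfloor T/(768a_*)\rfloor$. If $a_*=1$ or $a\le48a_*$, then (C.6) applies for $T\ge2$. So assume $\Gamma(a_*)=1$ and $a>48a_*$, and write $\Phi=\Phi(a_*)$. By Definition 1, there is a measure $\mu$ with

$$\int|S_\tau|^2d\mu\le a_*^2(\Phi\tau^2+M_\tau)\ \text{ for all }\tau,\qquad v\int|V|^2d\mu\ge\tfrac12 .\tag{C.7}$$

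Regard $L^2(\mu)$ as a real Hilbert space. For $k\in\mathbb Z$, let $Z^k$ be the function $z\mapsto z^{-k}$. Then $\|(FZ)^k\|^2=\int|F|^2d\mu$ for every filter $F$.

We switch this signal on slowly, so that the noise it creates can support it at every time. Let $\rho_k=\min\{1,k_+/k_0\}$ and $s^2=8\epsilon^2/\Phi$. Apply Lemma 5 with

$$y^0=0,\qquad\dot y^k=4s\rho_kZ^k,\qquad s_k=s(\rho_k-\gamma)_+,\qquad\delta=\frac{48a_*}a\,s\sqrt\Phi,\qquad a'=a_* .$$

Only finitely many $y^k$ are used, so they span a Euclidean space. We choose $\gamma\in(0,\frac12]$ small and then the integer $k_0$ large. In the rest of this proof, $O(\cdot)$ may depend on the scheme, $\omega$, $m$ and $\mu$, but not on $\eta,\epsilon,L,K$.

*Condition (C.1).* Since $|\rho_k-\rho_{k-j}|\le j/k_0$, (C.7) gives

$$\sqrt v\,\|(V\dot y)^k\|\ge4s\big(2^{-1/2}\rho_k-O(1/k_0)\big)\ge\sqrt8\,s(\rho_k-\gamma)$$

once $k_0$ is large compared with $1/\gamma$.

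*Condition (C.2).* Let $\tau=k-l$. By the choice of $\delta$ and since $a>48a_*$, it suffices to prove

$$\|y^k-y^l\|\le8a_*\big(s\sqrt\Phi\,\tau+Q_{kl}\big).\tag{C.8}$$

Put $\tau_0=\|N\|_1^2/\Phi$. Suppose first that $\tau\ge\tau_0$. For $t\le\tau$ we have $M_t\le t\|N\|_1^2\le\Phi\tau^2$. By (C.7), any sum of at most $\tau$ consecutive $Z^j$ has norm at most $a_*\sqrt{2\Phi}\,\tau$. Since $\rho$ is nondecreasing, summation by parts writes $\sum_{l<j\le k}\rho_jZ^j$ as a combination of such sums, with nonnegative weights of total at most $1$. Hence

$$\|y^k-y^l\|\le4\sqrt2\,a_*s\sqrt\Phi\,\tau,$$

which implies (C.8).

Now suppose that $\tau<\tau_0$. Replacing each $\rho_j$ by $\rho_k$ gives

$$\|y^k-y^l\|\le4a_*s\rho_k\big(\sqrt\Phi\,\tau+\sqrt{M_\tau}\big)+O(s/k_0).$$

We also have $|s_k-s_{k-1-r}|\le s(r+1)/k_0$ for all $r\ge0$. The triangle inequality in $\ell^2$ therefore gives

$$Q_{kl}\ge s(\rho_k-\gamma)\sqrt{M_\tau}-O(s/k_0).$$

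Combining the two bounds,

$$\|y^k-y^l\|\le4a_*\big(s\sqrt\Phi\,\tau+Q_{kl}\big)+s\,O(\gamma+1/k_0).$$

For small $\gamma$ and large $k_0$, the last term is at most $4a_*s\sqrt\Phi$. This proves (C.8).

*Conclusion.* Choose $k_1\ge k_0$ such that $\sum_{r\le k_1-k_0}((P_{a_*}N)_r)^2\ge\Phi/2$. For $j\ge k_0$ we have $s_j^2\ge s^2/4=2\epsilon^2/\Phi$. Hence (C.3) gives $\|\nabla f(x^k)\|\ge\epsilon$ for every $k<K$.

Moreover, $\delta^2\le8\epsilon^2$ and $a\delta^2\le384a_*\epsilon^2$. By (C.4),

$$L\big(f(x^0)-f^*\big)\le(2k_1+9+384a_*K)\,\epsilon^2 .\tag{C.9}$$

This is at most $L\Delta$ once $T\ge2(2k_1+9)$. The threshold does not depend on $\eta$. ∎

### C.3 Proof of Theorem 3

Write $N=N(1)+(1-z)N'$. The coefficients of $N'$ are absolutely summable, and (2.1) gives

$$P_aN=N(1)P_a+az(1-P_a)N' .$$

Let $\Phi_0(a)=N(1)^2a$ if $N(1)\ne0$, and $\Phi_0(a)=\|N'\|_2^2a^2$ otherwise. We claim that there is $a_0\in(0,1]$, depending only on $N$, such that

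$$\Phi(a)\le2\Phi_0(a),\qquad\sum_{r\le1/a}\big((P_aN)_r\big)^2\ge\tfrac14\Phi_0(a)\qquad(a\le a_0).\tag{C.10}$$

Suppose first that $N(1)\ne0$. The second summand of $P_aN$ has norm at most $2a\|N'\|_2=o(\sqrt a)$. As $a\to0$, we have $\|P_a\|_2^2\sim a/2$ and $\sum_{r\le1/a}((P_a)_r)^2\sim a(1-e^{-2})/2$. This gives (C.10).

If $N(1)=0$, then $\|P_aN'\|_2\le\|P_a\|_2\|N'\|_1\to0$. So $P_aN/a\to zN'$ in $\ell^2$, which again gives (C.10).

Define $a_\epsilon$ by $v\kappa^2LD\,\Phi_0(a_\epsilon)=\epsilon^2$. The theorem asserts complexity $\Theta(T/a_\epsilon)$. Note that $a_\epsilon\to0$ as $\epsilon\to0$.

*Upper bound.* Lemma 1 gives $A\Delta+C\le72v\kappa^2LD$. By (C.10), the stepsize $a=10^{-6}a_\epsilon$ satisfies both conditions of Theorem 1 when $\epsilon$ is small.

*Lower bound.* If $a\le128a_\epsilon$, use (C.6). Otherwise take $a'=\min\{a/2,a_0\}$, which is at least $64a_\epsilon$ for small $\epsilon$. Apply Lemma 5 with

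$$y^k\equiv y,\qquad\|y\|^2=LD/2,\qquad s_k^2=v\kappa^2LD/16,\qquad\delta=0,\qquad k_1=\lfloor1/a'\rfloor .$$

Conditions (C.1) and (C.2) hold. Since the signal is constant, we may take

$$\psi=\frac{2\|y\|^2}L\sin\Big(\frac{L\langle y,x_{\rm s}\rangle}{2\|y\|^2}\Big)$$

in Step 3. This function is $L/2$-smooth and satisfies $|\psi|\le D$, so $\Delta_f^*\le D$.

For $k>k_1$, (C.3) and (C.10) give

$$\|\nabla f(x^k)\|^2\ge\tfrac1{64}v\kappa^2LD\,\Phi_0(a')\ge\epsilon^2 .$$

By (C.4), $L(f(x^0)-f^*)\le(2/a_0+1)\epsilon^2$, which is at most $L\Delta$ for small $\epsilon$. The horizon $K$ was arbitrary. ∎

### C.4 Proof of Theorem 4

*Part 1.* Use the notation of A.1. Since $24\Gamma(a)\le1/100$, Lemmas 1 and 2 give $X\le\max\{G,X\}/50$. Hence $X\le G/50$. As $\Phi(a)\ge a/2$, we get $W\le G/(25a)$. Therefore $\|g\|_K^2=G+W\le G/a$.

*Part 2.* If $a_*=1$, then $c(a)=0$ and (C.6) holds for every $K$. Otherwise use the construction of C.2, whose verification did not depend on $K$. Since $\Phi(a_*)\le a_*$ and $70^3\ge128\cdot48^2$,

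$$32\delta^2\le32\cdot48^2\,\frac{a_*^3}{a^2}\,s^2\le\frac{as^2}4\le as_j^2\qquad(j\ge k_0).$$

So the last statement of Lemma 5 replaces $K$ by $k_0$ in (C.9). Take $T_0=2k_1+9+384k_0$. ∎

### C.5 Proof of Proposition 2

Suppose that (C.2) holds with $Q_{kl}$ replaced by $0$. Then the clock block is not needed. Remove it and the trap block, and call the resulting functions $\tilde f_i$ on $\mathbb R^{d_0}$. Let $J:\mathbb R^{d_0}\to\mathbb R^{d_0r}$ repeat each coordinate $r$ times and divide by $\sqrt r$. Define the $L$-smooth functions

$$f_i(x)=\tilde f_i(J^\top x)+\frac{a'}{2\eta}\|x-JJ^\top x\|^2 .$$

Random sparsification satisfies

$$\mathbb E\|\mathcal C(u)-u\|^2=\omega\|u\|^2,\qquad\mathbb E\|J^\top(\mathcal C(u)-u)\|^2=\frac\omega r\|u\|^2 .$$

Up to any fixed horizon, all second moments are bounded independently of $r$. Hence $J^\top w_i^k\to0$ in $L^2$ as $r\to\infty$. By induction, $J^\top x^k$ converges in $L^2$ to the deterministic path of Lemma 5. The signal component of $J^\top u_i^k$ therefore converges to $\chi_i(\kappa y^k+(V\dot y)^k)$.

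By (C.1), the noise $w_\perp=(I-JJ^\top)w$ satisfies $\liminf_r\mathbb E\|w_\perp^k\|^2\ge2s_k^2$. The corresponding component of the gradient is $-P_{a'}Nw_\perp$. So for large $r$, both bounds in (C.3) hold with $2\mathbb E\|\nabla f(x^k)\|^2$ in place of $\|\nabla f(x^k)\|^2$.

This covers (C.6) and Theorem 3, whose signals are constant.

For $\kappa=0$, repeat C.2 with $\Gamma_1(a)=va^2\Phi(a)\|V\|_\infty^2$ and its critical value $a_1$. Take $\mu$ to be a point mass of size $a_1^2\Phi(a_1)$ at a maximizer of $|V|$. Then (C.7) holds without the term $M_\tau$. The estimate for $\tau\ge\tau_0$ now applies to every $\tau$, so (C.2) holds without $Q_{kl}$. This gives the lower bound $\Omega(T/a_1)$.

For DIANA, $\Gamma_1(a)\ge va^3/(2\alpha^2)$. For DASHA and $a\ge\alpha$,

$$\Phi(a)\ge\Phi(\alpha)=\alpha^2\sum_{j\ge0}(j+1)^2(1-\alpha)^{2j}\ge\frac1{8\alpha}.$$

Since $\sqrt{8\alpha/v}\ge\alpha$, this yields $a_1\le\min\{1,\sqrt{8\alpha/v}\}$. Both bounds match Corollary 2. ∎
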